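# SHARP RESTART LENGTHS FOR GMRES WITH CONSTRAINT PRECONDITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence of restarted GMRES is considered for symmetric saddle-point systems with a left constraint preconditioner. The leading blocks $A$ of the system and $G$ of the preconditioner are positive definite, the eigenvalues of $G^{-1}A$ lie in $[a,b]$, and the inf-sup constant is at least $\beta$. Residuals are measured in a $G$-weighted norm, which is Euclidean when $G=I$. For starting points that satisfy the constraints, and for every odd restart length, an explicit inequality in $a$, $b$, and $\beta$ is shown to be necessary and sufficient for convergence on all such problems. When it fails, a single constraint can make GMRES stagnate until the step at which it must terminate. For such starting points and $\beta\le1$, the shortest safe restart length is within three of $\ln(1+\sqrt{ab}/\beta)/\ln(1/\rho)$, where $\rho$ is the conjugate gradient factor for $[a,b]$. For $a<1<b$, the worst-case residual reduction is asymptotically $1+\sqrt{ab}/\beta$ times the Chebyshev bound, and arbitrary starting points cost a further factor $1+\sqrt{ab}$.

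**Key words.** constraint preconditioning, indefinite matrices, restarted GMRES, stagnation

**AMS subject classifications.** 65F08, 65F10, 41A50

## 1. Introduction.

We consider the indefinite linear system and constraint preconditioner

$$\underbrace{\begin{bmatrix}A&B^T\\B&0\end{bmatrix}}_{\mathcal A}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}d_1\\d_2\end{bmatrix},\qquad \mathcal G=\begin{bmatrix}G&B^T\\B&0\end{bmatrix},\tag{1.1}$$

where $A,G\in\mathbb R^{n\times n}$ are symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full row rank. Exact arithmetic is assumed throughout.

Keller, Gould, and Wathen [11] proved that GMRES applied to $\mathcal P=\mathcal G^{-1}\mathcal A$ terminates within $n-m+2$ steps. They also showed that the nonunit eigenvalues of $\mathcal P$ lie between the extreme eigenvalues of $G^{-1}A$. Their experiments compare GMRES with the conjugate gradient method on the nullspace of $B$ (RCG) [6], and they suggest restarting as a remedy for the storage required by GMRES. The eigenvalue bounds guarantee a rate of convergence for RCG. For restarted GMRES they do not guarantee convergence at all.

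*Example* 1.1 (stagnation). Let

$$A=\begin{bmatrix}3&\sqrt{12}\\\sqrt{12}&7\end{bmatrix},\qquad B=\begin{bmatrix}0&1\end{bmatrix},\qquad G=I,$$

so that $G^{-1}A$ has eigenvalues $1$ and $9$. With right-hand side $(1,-\sqrt3,0)^T$ and a zero starting point, the preconditioned residual is $r_0=(1,0,-\sqrt3)^T$. Since $\mathcal Pr_0=(3,0,\sqrt3)^T$ is orthogonal to $r_0$, GMRES(1) never moves.

Our aim is to determine how far the results of [11] can be strengthened into convergence guarantees for GMRES. Given $0<a<b$ and $\beta>0$, let $\mathcal C(a,b,\beta)$ be the class of problems (1.1), of all dimensions, for which

$$aG\preceq A\preceq bG,\qquad BG^{-1}B^T\succeq\beta^2I.\tag{1.2}$$

These are the usual coercivity, continuity, and inf-sup conditions. GMRES minimizes the preconditioned residual in the corresponding norm

$$\|(x,y)\|^2=x^TGx+y^Ty.\tag{1.3}$$

A weight $y^TMy$ is accommodated by replacing $B$ with $M^{-1/2}B$. Without constraints, GMRES in the $G$-norm converges for every restart length, so any failure is due to the constraints. A starting point is called *feasible* if it satisfies $Bx=d_2$. We write

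$$\gamma=\sqrt{ab},\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}=e^{-t}.$$

The main result is that, for odd $k$, GMRES($k$) converges from every feasible starting point for every problem in $\mathcal C(a,b,\beta)$ if and only if

$$\bigl(\rho^{-k-1}-1-\gamma\bigr)\bigl(\rho^{-k+1}-1+\gamma\bigr)>\gamma^2\bigl(\beta^{-2}-1\bigr).\tag{1.4}$$

For $\beta=1$ this reduces to $(1+\sqrt{ab}\,)\rho^{k+1}<1$.

The closest earlier work is that of Rozložník and Simoncini [14], who related Krylov methods for the constraint-preconditioned system to conjugate gradients and showed that scaling strongly affects the residuals. The spectral analysis of [11] was extended by de Sturler and Liesen [3] and by Loghin [12]. Field-of-values arguments in weighted norms give sufficient conditions for convergence; see Loghin and Wathen [13] and, for constraint preconditioners, Chidyagwai, Ladenheim, and Szyld [2]. Greenbaum, Pták, and Strakoš [7] showed that eigenvalues alone do not govern GMRES, but their matrices are not subject to (1.1) and (1.2). We know of no earlier necessary and sufficient condition on the restart length for this class.

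Several of our tools are classical. Definiteness of the symmetric part excludes stagnation [4], and its extension to polynomials in the matrix is studied by Simoncini and Szyld [15]. Minimizing the norm of a matrix polynomial is the ideal GMRES problem [8], whose relation to actual GMRES is examined in [5]. Our extremal polynomials are modeled on those of Bernstein and Szegő [1, 16].

Section 2 reduces the class (1.2) to matrices of order two and three. Section 3 proves (1.4) and then treats arbitrary starting points and rates of convergence. Section 4 draws consequences for implementations, and section 5 evaluates the criterion in some specific cases.

## 2. The preconditioned matrix.

We put $\mu=(a+b)/2$ and $\delta=(b-a)/2$, so that $\mu=\delta\cosh t$ and $\gamma=\delta\sinh t$. The interval $[a,b]$ is parametrized by

$$\lambda=\mu-\delta\xi,\qquad \xi=\cos\theta,\qquad c=\delta\sin\theta=\sqrt{(\lambda-a)(b-\lambda)},\qquad 0\le\theta\le\pi.$$

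Polynomials in $\lambda$ are thus cosine polynomials in $\theta$, and their arguments will always be values of $\lambda$. The point $\lambda=0$ corresponds to $\theta=it$, where $c^2=-\gamma^2$. Square brackets denote divided differences.

**2.1. Block structure.** On replacing $A$ by $G^{-1/2}AG^{-1/2}$ and $B$ by $BG^{-1/2}$, we may assume that $G=I$ and that (1.3) is Euclidean. Following [11], let $B^T=YR$ with $[Y\ Z]$ orthogonal, and write $x=Yx_y+Zx_z$. By (1.2), $\|R^{-1}\|\le1/\beta$. With $H=Z^TAZ$, $C=Y^TAZ$, and $D=Y^TAY$, we have in the coordinates $(x_y,x_z,y)$

$$\mathcal P=\begin{bmatrix}I&0&0\\C^T&H&0\\R^{-1}(D-I)&R^{-1}C&I\end{bmatrix}.\tag{2.1}$$

Induction on the powers of $\mathcal P$ gives, for every polynomial $p$,

$$p(\mathcal P)=\begin{bmatrix}p(1)I&0&0\\p[1,H]C^T&p(H)&0\\R^{-1}\bigl(p'(1)(D-I)+Cp[1,1,H]C^T\bigr)&R^{-1}Cp[1,H]&p(1)I\end{bmatrix}.\tag{2.2}$$

A point is feasible precisely when its preconditioned residual has $x_y=0$. This subspace is invariant under $\mathcal P$, so feasibility persists through all iterations and restarts.

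**2.2. Reduction to small matrices.** For $\lambda\in[a,b]$ define

$$P_1(\lambda)=\begin{bmatrix}\lambda&0\\c/\beta&1\end{bmatrix},\qquad P_2(\lambda)=\begin{bmatrix}1&0&0\\c&\lambda&0\\(a+b-\lambda-1)/\beta&c/\beta&1\end{bmatrix}.$$

The matrix $P_2(\lambda)$ is (2.1) for

$$A(\lambda)=\begin{bmatrix}\lambda&c\\c&a+b-\lambda\end{bmatrix},\qquad B=\begin{bmatrix}0&\beta\end{bmatrix},\tag{2.3}$$

and $P_1(\lambda)$ is its restriction to $x_y=0$. The eigenvalues of $A(\lambda)$ are $a$ and $b$. Hence all finite direct sums of these problems belong to $\mathcal C(a,b,\beta)$.

LEMMA 2.1. *For each problem in $\mathcal C(a,b,\beta)$ there are finitely many $\lambda_i\in[a,b]$ and an isometry $\mathcal V$ such that*

$$p(\mathcal P)=\mathcal V^T\Bigl(\bigoplus_i p(P_2(\lambda_i))\Bigr)\mathcal V$$

*for all polynomials $p$. The same holds for the restriction of $\mathcal P$ to $x_y=0$, with $P_1$ in place of $P_2$.*

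*Proof.* Let $S=((A-aI)(bI-A))^{1/2}$ and

$$\hat A=\begin{bmatrix}A&S\\S&(a+b)I-A\end{bmatrix},\qquad\text{so that}\qquad \hat A^2=(a+b)\hat A-abI.\tag{2.4}$$

Regard the $n$ new variables as constrained. Then $H$ is unchanged, while the other blocks satisfy $C=V^T\hat C$ and $D=V^T\hat DV$ for an isometry $V$. Let $\hat{\mathcal P}$ be (2.1) with $\hat C$, $\hat D$, and $\beta I$ in place of $C$, $D$, and $R$. Since $J=\beta R^{-1}$ is a contraction, the map

$$\mathcal V_0(x_y,x_z,y)=\bigl(Vx_y,\ x_z,\ VJ^Ty,\ (I-JJ^T)^{1/2}y\bigr)$$

is an isometry. Formula (2.2) gives $p(\mathcal P)=\mathcal V_0^T\bigl(p(\hat{\mathcal P})\oplus p(1)I\bigr)\mathcal V_0$.

We now use the standard decomposition for two subspaces [9]. By (2.4), $\hat C^T\hat C=(H-aI)(bI-H)$. If $z$ runs through an orthonormal eigenbasis of $H$, the vectors $\hat Cz$ are therefore orthogonal, and their lengths are the corresponding values of $c$. When $c>0$, the plane spanned by $z$ and $\hat Cz$ is invariant under $\hat A$, which acts on it as $A(\lambda)$. When $c=0$, $z$ is itself an eigenvector of $\hat A$. The orthogonal complement of these lines and planes is invariant and consists of constrained directions, and $\hat A$ has only the eigenvalues $a$ and $b$ there.

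Thus $p(\hat{\mathcal P})\oplus p(1)I$ is an orthogonal sum of matrices $p(P_2(\lambda))$ and of principal submatrices of $p(P_2(a))$ and $p(P_2(b))$. Padding with zeros yields $\mathcal V$. A vector with $x_y=0$ is mapped to one whose first coordinate vanishes in every block, which proves the last assertion. ∎

Let $W_k^{(j)}$ be the supremum over $\mathcal C(a,b,\beta)$ of the ratio $\|r_k\|/\|r_0\|$ after $k$ steps of GMRES. Here $j=1$ refers to feasible starting points and $j=2$ to arbitrary ones.

THEOREM 2.2. *Let $0<a<b$, $\beta>0$, and $j\in\{1,2\}$. The supremum $W_k^{(j)}$ is attained, and*

$$W_k^{(j)}=\min_{\deg p\le k,\ p(0)=1}\ \max_{a\le\lambda\le b}\|p(P_j(\lambda))\|.\tag{2.5}$$

*Moreover, the following are equivalent:*

1. *GMRES($k$) converges for every problem in $\mathcal C(a,b,\beta)$ and every starting point of type $j$;*
2. *$W_k^{(j)}<1$;*
3. *some real polynomial $q$ with $\deg q\le k$ and $q(0)=0$ makes the symmetric part of $q(P_j(\lambda))$ positive definite for all $\lambda\in[a,b]$.*

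*Proof.* Let $p$ attain the minimum $W$ on the right of (2.5). Lemma 2.1 gives $W_k^{(j)}\le W$.

Consider the compact set of vectors

$$\Bigl(u^Tp(P_j(\lambda))^TP_j(\lambda)^\nu u\Bigr)_{\nu=1}^k,\qquad \|u\|=1,\quad \|p(P_j(\lambda))u\|=W.$$

Its convex hull contains the origin, since otherwise a separating vector would give a perturbation of $p$ that lowers the maximum. Write the origin as a finite convex combination, with weights $w_i$ and data $(\lambda_i,u_i)$. On the direct sum of the corresponding problems (2.3), take $r_0=(\sqrt{w_i}\,u_i)_i$. Then $p(\mathcal P)r_0$ has norm $W$ and is orthogonal to $\mathcal Pr_0,\dots,\mathcal P^kr_0$. It is therefore the GMRES residual. This proves (2.5), its attainment, and hence the equivalence of 1 and 2.

If 2 holds, then $q=1-p$ satisfies 3. If 3 holds, compactness gives $\max_\lambda\|I-\eta q(P_j(\lambda))\|<1$ for small $\eta>0$. ∎

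We denote by $k_j^*$ the least $k$ with $W_k^{(j)}<1$. Since $W_k^{(j)}$ is nonincreasing in $k$, a restart length is safe for the whole class exactly when it is at least $k_j^*$.

## 3. Convergence.

**3.1. Feasible starting points.** For $k\ge1$ put $y_\pm=e^{(k\pm1)t}-1$, and define the critical inf-sup constant $\beta_k>0$ by

$$\gamma^2/\beta_k^2=y_-y_++\gamma(y_+-y_-).\tag{3.1}$$

Subtracting $\gamma^2$ from both sides shows that (1.4) is equivalent to $\beta>\beta_k$.

A second form of (3.1) will be needed. Let

$$K=\frac{e^{kt}-\cosh t}{\sinh t}\ \ge\ \frac{\sinh kt}{\sinh t}\ \ge\ k.$$

Then $K^2-1=y_-y_+/\sinh^2t$ and $\delta e^{kt}=K\gamma+\mu$. Dividing (3.1) by $\sinh^2t$ gives

$$\delta^2/\beta_k^2=K^2+2K\gamma+a+b-1=(K+\gamma)^2-(a-1)(b-1).\tag{3.2}$$

Both directions of the main theorem rest on the following polynomials.

LEMMA 3.1. *Let $k$ be odd. There are real polynomials $s$ and $g$, with $\deg s\le k-1$ and $s(0)=1$, such that*

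$$1+(\lambda-1)s-\frac{c^2s^2}{4\beta_k^2}=g^2.\tag{3.3}$$

*The zeros of $g$ are $k$ points $a<\lambda_1<\dots<\lambda_k<b$, and $(-1)^{i-1}s(\lambda_i)>0$.*

*Proof.* In this proof write $\beta=\beta_k$. Put $\omega=\beta(K+\gamma)$ and $\tau=\delta-(\mu-1)\xi$. Then

$$\tau(a)=1-a,\qquad \tau(b)=b-1,\qquad (\lambda-1)^2-\tau^2=(a-1)(b-1)\sin^2\theta.$$

By (3.2), $\omega^2=\delta^2+\beta^2(a-1)(b-1)$, and therefore

$$\beta^2\tau^2+\omega^2\sin^2\theta=\beta^2(\lambda-1)^2+c^2.\tag{3.4}$$

Define

$$f=\beta\tau\cos k\theta+\omega\sin\theta\sin k\theta,\qquad g=\frac{\beta\tau\sin k\theta-\omega\sin\theta\cos k\theta}{\delta\sin\theta}.$$

These are polynomials in $\lambda$ of degrees at most $k+1$ and $k$. They satisfy

$$f^2+c^2g^2=\beta^2(\lambda-1)^2+c^2,\qquad f\sin k\theta-cg\cos k\theta=\omega\sin\theta.\tag{3.5}$$

Since $k$ is odd, $f(a)=\beta(1-a)$ and $f(b)=\beta(1-b)$. Hence

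$$s=\frac{2\beta\,\bigl(f+\beta(\lambda-1)\bigr)}{c^2}\tag{3.6}$$

is a polynomial of degree at most $k-1$. Substitution shows that the left side of (3.3) equals $(c^2+\beta^2(\lambda-1)^2-f^2)/c^2$, which is $g^2$ by (3.5).

To evaluate $s(0)$, put $h_\pm=\beta\tau(0)\pm\omega\sinh t$. Since $\tau(0)=\cosh t-\gamma\sinh t$, the definition of $K$ gives $h_+=\beta e^{kt}$. The polynomial identity (3.4), taken at $\lambda=0$, gives $h_+h_-=\beta^2-\gamma^2$. Thus

$$f(0)=\tfrac12\bigl(h_-e^{kt}+h_+e^{-kt}\bigr)=\beta-\frac{\gamma^2}{2\beta},$$

and (3.6) yields $s(0)=1$.

At $\theta=i\pi/k$ with $0<i<k$, we have $g=(-1)^{i+1}\omega/\delta$. Because $\omega>\beta k$, this sign pattern extends to the endpoints:

$$\delta g(a)=\beta k(1-a)-\omega<0,\qquad \delta g(b)=\beta k(b-1)+\omega>0.$$

So $g$ has one zero $\lambda_i$ in each interval $(i-1)\pi/k<\theta<i\pi/k$, and by its degree it has no others. At $\lambda_i$, the first identity in (3.5) gives $|f|>\beta|\lambda_i-1|$, so $s$ has the sign of $f$. By the second identity, this is the sign of $\sin k\theta$, namely $(-1)^{i-1}$. ∎

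THEOREM 3.2. *Let $0<a<b$, let $\beta>0$, and let $k$ be odd.*

1. *If (1.4) holds, then GMRES($k$) in the norm (1.3) converges from every feasible starting point for every problem in $\mathcal C(a,b,\beta)$.*
2. *If (1.4) fails, then $\mathcal C(a,b,\beta)$ contains a problem with $G=I$, $m=1$, and $n=k+1$ for which a feasible starting point gives $r_k=r_0\ne0$.*

*Proof.* Let $q=1+(\lambda-1)s$, with $s$ from Lemma 3.1. Then $\deg q\le k$, $q(0)=0$, $q(1)=1$, and $q[1,\lambda]=s$. The symmetric part of $q(P_1(\lambda))$ is

$$\begin{bmatrix}q&cs/(2\beta)\\cs/(2\beta)&1\end{bmatrix},\qquad\text{with determinant}\qquad g^2+\tfrac14c^2s^2\bigl(\beta_k^{-2}-\beta^{-2}\bigr).\tag{3.7}$$

If $\beta>\beta_k$, this determinant is positive on $[a,b]$, because $cs\ne0$ at the zeros of $g$. Theorem 2.2 gives part 1.

If $\beta\le\beta_k$, then $\mathcal C(a,b,\beta_k)\subseteq\mathcal C(a,b,\beta)$, so for part 2 we may assume $\beta=\beta_k$. Let $c_i$ and $s_i$ be the values of $c$ and $s$ at $\lambda_i$, and put $u_i=c_is_i/(2\beta)$. At $\lambda_i$ the matrix (3.7) has the null vector $(1,-u_i)^T$. For any polynomial $p$,

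$$\begin{bmatrix}1&-u_i\end{bmatrix}p(P_1(\lambda_i))\begin{bmatrix}1\\-u_i\end{bmatrix}=(1+u_i^2)\,p(1)+\Bigl(\lambda_i-1-\frac{u_ic_i}\beta\Bigr)p[1,\lambda_i].$$

This vanishes for $p=q$, which determines the last coefficient. The expression therefore equals

$$(1+u_i^2)\bigl(p(1)-p[1,\lambda_i]/s_i\bigr).\tag{3.8}$$

Let $L_i=\prod_{l\ne i}\lambda_l/(\lambda_l-\lambda_i)$ be the value at $0$ of the $i$th Lagrange polynomial. Its sign is $(-1)^{i-1}$. Hence the weights $w_i=L_is_i$ are positive, and their sum is $s(0)=1$. Define

$$x_i=\Bigl(\frac{w_i}{1+u_i^2}\Bigr)^{1/2},\qquad y=\Bigl(\sum_iu_i^2x_i^2\Bigr)^{1/2},\qquad \nu_i=-\frac{u_ix_i}{y},$$

so that $\sum_i\nu_i^2=1$, and take

$$A=\begin{bmatrix}\lambda_1&&&\nu_1c_1\\&\ddots&&\vdots\\&&\lambda_k&\nu_kc_k\\\nu_1c_1&\cdots&\nu_kc_k&\sum_i\nu_i^2(a+b-\lambda_i)\end{bmatrix},\qquad B=\begin{bmatrix}0&\cdots&0&\beta\end{bmatrix}.\tag{3.9}$$

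This $A$ is the compression of $\bigoplus_iA(\lambda_i)$ to the span of the first coordinates of the blocks and the unit vector $(\nu_i)$ in their second coordinates. Its eigenvalues therefore lie in $[a,b]$.

Let $r_0=(x_1,\dots,x_k,0,y)^T$. This unit vector is the preconditioned residual of the zero starting point for the right-hand side $\mathcal Gr_0$, and that starting point is feasible. If $\deg p\le k$, then $p[1,\lambda]$ has degree at most $k-1$, and (2.2) and (3.8) give

$$r_0^Tp(\mathcal P)r_0=\sum_iw_i\Bigl(p(1)-\frac{p[1,\lambda_i]}{s_i}\Bigr)=p(1)-\sum_iL_i\,p[1,\lambda_i]=p(1)-p[1,0]=p(0).$$

Thus $r_0$ is orthogonal to $\mathcal Pr_0,\dots,\mathcal P^kr_0$, and $r_k=r_0$. ∎

*Remark* 3.3. On the subspace $x_y=0$, the matrix $\mathcal P-I$ has rank at most $n-m$. GMRES therefore terminates within $n-m+1$ steps from a feasible point. In (3.9) it stands still for $n-m$ steps, so no smaller example exists.

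*Remark* 3.4. If $a<1<b$, stagnation also occurs with the Euclidean norm and the choice $G=\operatorname{diag}(A)$ used in [11]. Append uncoupled, unconstrained variables to (3.9), with diagonal entries in $[a,b]$ chosen so that the trace of $A$ equals its order. A symmetric matrix with this trace is orthogonally similar to one with unit diagonal [10]. The corresponding change of variables preserves $G=I$ and all residual norms.

COROLLARY 3.5. *Let $0<a<b$ and $0<\beta\le1$, and put $\Delta=\ln(1+\gamma/\beta)/t$. Then $\Delta-2<k_1^*<\Delta+3$.*

*Proof.* Write $\chi=\gamma/\beta\ge\gamma$, and let $k$ be odd. If $k\ge\Delta+1$, then $y_-\ge\chi$, and (3.1) gives $\gamma^2/\beta_k^2>\chi^2$. Hence $\beta>\beta_k$. If $k\le\Delta-1$, then $y_+\le\chi$ and

$$\gamma^2/\beta_k^2\le\chi y_-+\chi(y_+-y_-)\le\chi^2.$$

Hence $\beta\le\beta_k$. Now apply Theorem 3.2 to the nearest such odd integers. The lower bound is trivial if $\Delta<2$. ∎

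The required restart length stays bounded as $a\to0$, although the condition number does not.

COROLLARY 3.6. *Let $b,\beta>0$ and let $k$ be odd. GMRES($k$) in the norm (1.3) converges from every feasible starting point for all problems with $0\prec A\preceq bG$ and $BG^{-1}B^T\succeq\beta^2I$ if and only if*

$$4\beta^2(k^2+b-1)\ge b^2.$$

*For $\beta=1$ the condition is $b\le2k+2$.*

*Proof.* By (3.2) and $K\ge k$, we have $\beta_k^2<b^2/\bigl(4(k^2+b-1)\bigr)$ for every $a\in(0,b)$. As $a\to0$, we have $t\to0$ and $K\to k$, so $\beta_k^2$ tends to this bound. ∎

**3.2. Arbitrary starting points.** Put

$$\Lambda_1=1+\gamma/\beta,\qquad \Lambda_2=(1+\gamma)(1+\gamma/\beta),\qquad \phi_\beta=\sqrt{(\lambda-1)^2+c^2/\beta^2}.$$

We record three facts.

First, $(P_j-I)^j$ has rank at most one and is annihilated by $P_j-\lambda I$. In particular, $(P_2-I)^2=(0,\lambda-1,c/\beta)^T(c,\lambda-1,0)$. For $p=(1-\lambda)^jv$ it follows that

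$$\|p(P_1(\lambda))\|=\phi_\beta|v|\quad(j=1),\qquad \|p(P_2(\lambda))\|=\phi_1\phi_\beta|v|\quad(j=2).\tag{3.10}$$

Second, let $\sigma=\sin(\theta/2)$. Then $\phi_1^2=(1-a)^2+2\delta(a+b-2)\sigma^2$ and $c^2\le4\delta^2\sigma^2$. Consequently

$$\phi_\beta^2\le1+4\delta^2\sigma^2/\beta^2\qquad\text{if }a\le1\text{ and }\beta\le1.\tag{3.11}$$

Third, the $(3,1)$ entry of $p(P_2(\lambda))$ is $e_p/\beta$, where

$$e_p=p'(1)(a+b-\lambda-1)+c^2p[1,1,\lambda].$$

This polynomial has degree at most $\deg p$, and substitution gives

$$e_p(0)=ab\,\bigl(p(1)-p(0)\bigr)+(1-a)\,e_p(a).\tag{3.12}$$

THEOREM 3.7. *Let $0<a<b$, $a\le1$, and $0<\beta\le1$. Then*

$$\frac{\ln(\Lambda_2/4)}t-2\ <\ k_2^*\ \le\ \frac{\ln\bigl((1+4\gamma)(1+4\gamma/\beta)\bigr)}t+4\ \le\ 2b\Bigl(1+\frac1\beta\Bigr)+4.$$

*Proof.* If $\gamma\le3$, then $\Lambda_2/4\le\Lambda_1$, and the lower bound follows from Corollary 3.5 and $k_2^*\ge k_1^*$.

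Suppose $\gamma>3$. Let $k=k_2^*$, and take $q$ from Theorem 2.2, scaled so that $q(1)=1$. The principal minor of the symmetric part in rows one and three gives $|e_q|<2\beta$ on $[a,b]$. By the extremal property of the Chebyshev polynomial, $|e_q(0)|<2\beta\cosh kt$. Thus (3.12) yields

$$\gamma^2/\beta<2\cosh kt+2\le e^{kt}+3.$$

Since $\gamma^2/\beta>9$ and $\Lambda_2<\frac{16}9\gamma^2/\beta$, we obtain $e^{kt}>\frac38\Lambda_2$. This proves the lower bound.

For the upper bound, let $N=2d+1\ge3$ and consider the polynomial of degree $d$

$$F=\frac{\sin(N\theta/2)}{N\sin(\theta/2)}=\prod_{i=1}^d\Bigl(1-\frac{\sigma^2}{\sin^2(i\pi/N)}\Bigr).$$

We claim that $F^2\le(1+N^2\sigma^2/4)^{-1}$. If $N^2\sigma^2\ge4/3$, this follows from $F^2\le(N\sigma)^{-2}$. Otherwise every factor is positive, because $N\sin(\pi/N)\ge2$. Comparing coefficients of $\sigma^2$ gives $\sum_i\sin^{-2}(i\pi/N)=(N^2-1)/6$, and so

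$$F^2\le e^{-(N^2-1)\sigma^2/3}\le(1+N^2\sigma^2/4)^{-1}.$$

With (3.11), the claim gives $\phi_\beta|F|\le\max\{1,4\delta/(\beta N)\}$ on $[a,b]$.

Choose $d=\lceil\ln(1+4\gamma/\beta)/t\rceil$. Then $\sinh(Nt/2)>2\gamma/\beta>4\delta\sinh(t/2)/\beta$, and hence

$$F(0)=\frac{\sinh(Nt/2)}{N\sinh(t/2)}>\max\Bigl\{1,\frac{4\delta}{\beta N}\Bigr\}.$$

So $v_\beta=F/F(0)$ satisfies $v_\beta(0)=1$ and $\phi_\beta|v_\beta|<1$ on $[a,b]$. Construct $v_1$ in the same way, with $1$ in place of $\beta$. By (3.10), the polynomial $p=(1-\lambda)^2v_1v_\beta$ makes the maximum in (2.5) less than one, and its degree gives the upper bound. The last inequality follows from $\ln(1+x)\le x$ and $t\ge2\sqrt{a/b}$. ∎

*Example* 3.8. Let $a=\beta=1$ and $b=\kappa\to\infty$. Corollary 3.5 and Theorem 3.7 give

$$k_1^*\sim\tfrac14\sqrt\kappa\,\ln\kappa,\qquad k_2^*\sim\tfrac12\sqrt\kappa\,\ln\kappa.$$

RCG reaches any fixed tolerance on these problems in $O(\sqrt\kappa)$ steps. An infeasible start adds only one step to the termination bound, yet here it asymptotically doubles the restart length.

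**3.3. Rates of convergence.** In $k$ steps RCG multiplies the energy norm of the error by at most $1/\cosh kt\sim2\rho^k$. The corresponding worst-case factors for GMRES are as follows.

THEOREM 3.9. *Let $0<a<b$, $\beta>0$, and $j\in\{1,2\}$.*

1. *If $a\le1$ and $\beta\le1$, then for all $k\ge1$,*
$$\tfrac16\min\{1,\Lambda_j\rho^k\}\le W_k^{(j)}\le10\,\Lambda_j\rho^{k-2}.$$
2. *If $a<1<b$, then $W_k^{(j)}\sim2\Lambda_j\rho^k$ as $k\to\infty$.*

*Proof.* Write $W=W_k^{(j)}$, let $p$ attain (2.5), and put $z=e^{i\theta}$. The point $\lambda=0$ corresponds to $z=\rho$.

*Part 1, lower bound.* Assume $W<1/6$. All entries of $p(P_j(\lambda))$, including $p(1)$, are trigonometric polynomials of degree at most $k$ that are bounded by $W$. By the maximum principle, their moduli at $z=\rho$ are at most $W\rho^{-k}$. Applying this to $p$, to $cp[1,\lambda]/\beta$, and, when $j=2$, to $e_p/\beta$ together with (3.12), we obtain

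$$1\le W\rho^{-k},\qquad \frac56\,\frac\gamma\beta\le W\rho^{-k},\qquad \frac56\,\frac{\gamma^2}\beta\le2W\rho^{-k}.$$

Since $\gamma\le\gamma/\beta$, addition gives $\Lambda_j\le6W\rho^{-k}$.

*Part 1, upper bound.* Put $d=k-2$. Since $W\le1$, we may assume $\rho^d<1/10$. Choose $\alpha>0$ with $\alpha(1+\alpha)=\delta^2/\beta^2$, and let $\tilde h(z)=1+\alpha-\alpha z$. By (3.11), $\phi_\beta\le|\tilde h|$ on the unit circle. Also

$$\tilde h(\rho)\le1+\delta(1-\rho)/\beta\le1+\gamma/\beta.$$

The Taylor polynomial $Q_\beta$ of degree $d$ of $1/\tilde h$ has positive coefficients, and $\tilde hQ_\beta=1-(\alpha z/(1+\alpha))^{d+1}$.

Take $Q=Q_\beta$ if $j=1$ and $Q=Q_1Q_\beta$ if $j=2$. Then $v=\operatorname{Re}(z^{-d}Q(z))$ is a polynomial in $\lambda$ of degree at most $d$. The corresponding quantity in (3.10) is at most $4$, while

$$v(0)=\tfrac12\bigl(\rho^{-d}Q(\rho)+\rho^dQ(1/\rho)\bigr)\ge\frac{0.81\,\rho^{-d}}{2\Lambda_j}.$$

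The polynomial $(1-\lambda)^jv/v(0)$ therefore gives $W\le10\Lambda_j\rho^d$.

*Part 2.* Consider the polynomial

$$h_\beta(z)=-z\Bigl(\mu-1-\frac\delta2(z+z^{-1})+\frac\delta{2\beta}(z-z^{-1})\Bigr).$$

On the unit circle the bracket equals $\lambda-1+i\delta\sin\theta/\beta$, which winds once clockwise about the origin because $a<1<b$. Hence $h_\beta$ has no zeros in the closed disk. Moreover $|h_\beta|=\phi_\beta$ on the circle, and $h_\beta(\rho)=\rho(1+\gamma/\beta)$. Let $h=h_\beta$ if $j=1$ and $h=h_1h_\beta$ if $j=2$, so that $h(\rho)=\rho^j\Lambda_j$.

We use the Bernstein–Szegő asymptotic formula

$$\min_{\deg v\le d,\ v(0)=1}\ \max_{[a,b]}|h||v|\ \sim\ 2h(\rho)\rho^d\qquad(d\to\infty),\tag{3.13}$$

whose proof we recall. Fix $0<\eta<1$ and a real polynomial $Q$ with $|hQ-1|\le\eta$ on the closed disk. For large $d$, the polynomial $v_d=\operatorname{Re}(z^{-d}Q(z))$ has degree $d$, is bounded by $|Q|$, and satisfies $v_d(0)\sim\frac12\rho^{-d}Q(\rho)$. Since $Q$ has no zeros in the disk, $v_d$ equals $\pm|Q|$ alternately at $d+1$ points of $[a,b]$. Lagrange interpolation at those points shows that $|v|\le|Q|$ and $\deg v\le d$ imply $|v(0)|\le v_d(0)$. Letting $d\to\infty$ and then $\eta\to0$ proves (3.13).

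By (3.10) and (3.13) with $d=k-j$, we have $\limsup\rho^{-k}W\le2\Lambda_j$. In particular $W\to0$.

Conversely, write $p=p_0+(1-\lambda)^jv$ with $\deg p_0<j$. The coefficients of $p_0$ are $O(W)$, since $|p(1)|\le W$ and, for $j=2$, $(b-1)|p'(1)|=|e_p(a)|\le\beta W$. The matrix $(I-P_j)^j$ has rank one and norm $|h|>0$. Multiplying $p(P_j)$ on either side by its unit singular vectors, chosen continuously in $\lambda$, gives

$$|h|\,|v+\psi|\le W,$$

where $\psi$ is a combination of $j$ fixed continuous functions with coefficients $O(W)$. Replace those functions by sufficiently accurate fixed polynomials. For any $\eta>0$ and all large $k$, this produces a polynomial $\hat v$ of degree at most $k-j$ with $|h||\hat v|\le(1+\eta)W$ and $\hat v(0)=1+O(W)$. Formula (3.13) now gives $\liminf\rho^{-k}W\ge2\Lambda_j/(1+\eta)$. ∎

## 4. Implementation.

A feasible starting point costs one solve with $\mathcal G$. By Theorem 3.9, when $a<1<b$ this solve removes the factor $1+\sqrt{ab}$ from the asymptotic worst case.

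Multiplying the constraints by a constant changes $\beta$, but changes neither the eigenvalues of $\mathcal P$ nor the RCG iterates. Formula (3.2) gives $\beta_1=(\sqrt b-\sqrt a)/2$. Thus every restart length is safe for feasible starting points exactly when

$$2\beta>\sqrt b-\sqrt a.$$

Such a rescaling works by reducing the weight of the multipliers in the norm being minimized.

*Remark* 4.1 (right preconditioning). Suppose GMRES is applied to $\mathcal A\mathcal G^{-1}$ and minimizes the true residual in the norm dual to (1.3). In the coordinates of section 2 the matrix is $\mathcal P^T$. For arbitrary starting points, Lemma 2.1 and the proof of Theorem 2.2 apply to the transposes, so $W_k^{(2)}$ is unchanged.

For a feasible point, the third block of the residual vanishes. On such vectors $\mathcal P^T$ acts, in the order $(x_z,x_y)$, as

$$\begin{bmatrix}H&0\\C&I\end{bmatrix}.$$

This is the trailing part of (2.1) with $R=I$. The results for feasible starting points therefore hold with $\beta=1$, whatever the scaling of $B$.

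*Remark* 4.2 (diagonal $G$). If $G=\operatorname{diag}(A)$ and $A$ has at most $\nu$ nonzeros per row, Gershgorin's theorem applied to $G^{-1/2}AG^{-1/2}$ gives $A\preceq\nu G$. By Corollary 3.6, the method of Remark 4.1 then converges from feasible points for every odd $k\ge\nu/2-1$, regardless of the conditioning of $A$ and $B$. For $G=I$, the same guarantee over all positive definite $A$ with $\|A\|\le b$ requires $k\ge b/2-1$.

## 5. Numerical illustrations.

Table 5.1 is obtained by evaluating (1.4); it does not report floating point experiments. It lists the largest odd $k$ for which GMRES($k$) can stagnate from a feasible point. In every row, GMRES($k+2$) converges from all feasible points. The last column bounds the relative energy error of RCG after the same $k$ steps.

TABLE 5.1. *Largest odd restart length that permits stagnation.*

| $a$ | $b$ | $\beta$ | $k$ | $1/\cosh kt$ |
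|---|---|---|---|---|
| $5$ | $45$ | $1$ | $3$ | $2.5\times10^{-1}$ |
| $1/2$ | $2$ | $10^{-3}$ | $5$ | $8.2\times10^{-3}$ |
| $1$ | $10^2$ | $10^{-6}$ | $79$ | $2.6\times10^{-7}$ |
| $1$ | $10^4$ | $1$ | $229$ | $2.1\times10^{-2}$ |

*Example* 5.1. The first row is a case of equality in (1.4), since $\rho=1/2$ and $\gamma=15$. Here $\lambda=25-20\xi$, and Lemma 3.1 gives

$$s=\frac{24\xi^2-10\xi}{25},\qquad g=-\frac{48\xi^3-20\xi^2-24\xi+5}{5}.$$

One may check directly that $s=1$ at $\xi=5/4$ and that

$$1+(24-20\xi)s-100(1-\xi^2)s^2=g^2.$$

The three zeros of $g$ determine the stagnating problem (3.9), which has $n=4$ and $m=1$.

## 6. Conclusion.

We have determined what eigenvalue bounds for $G^{-1}A$ and an inf-sup constant imply for constraint-preconditioned GMRES, when $A$ and $G$ are positive definite and the norm is (1.3). For feasible starting points and odd restart lengths, (1.4) is the exact condition for convergence on the whole class. When it fails, a problem with one constraint makes no progress before the step at which it must terminate. For $a<1<b$, the asymptotic worst-case loss relative to the Chebyshev bound is exactly $1+\sqrt{ab}/\beta$ from feasible points and $(1+\sqrt{ab})(1+\sqrt{ab}/\beta)$ from arbitrary ones.

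Two questions remain open. Even restart lengths are controlled only through their odd neighbors, so Theorem 3.2 leaves at most two consecutive candidates for $k_1^*$. For arbitrary starting points, with $a\le1$ and $\beta\le1$, we have bounds on $k_2^*$ that differ by $O(\sqrt{b/a})$ but no exact criterion.
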